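# Feature Complexity of Coupled Attention with Low-Dimensional Lifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOCA operator learning model lifts each query from $[0,1]^d$ to $\mathbb R^l$, and it is universal when the lift is injective. We ask how many features it needs once its kernel integrals are computed by a fixed quadrature rule with more than $l$ nodes. The targets are normalized operators of rank $r$ with arbitrary continuous basis functions, for which $r+1$ features suffice with exact integrals and an injective lift. For $l=d<r$, each target can be approximated, but no number of features achieves error $1/8$ on all of them. For $d=1$, $l=2$, $r\ge3$ and bounded attention values, the optimal number of features at accuracy $\epsilon$ is $\exp(\Theta(\epsilon^{-(r-1)}))$, while for $l=3$ it is at most polynomial in $1/\epsilon$. For every $d$, the dimension $l=2d$ gives a finite bound, and for $d\ge3$ a polynomial one. The range $d<l<\min(2d,r)$ remains open.

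## 1 Introduction

Operator learning architectures are usually justified by a universal approximation theorem. Such a theorem says that each target is approximated by some model. It does not say how large the model must be, or whether the conditions that make it universal also make it efficient.

The LOCA model of Kissas *et al.* [1] averages $n$ features of the input function against attention weights that depend on a query location $y$. The weights are coupled by a normalized Gaussian kernel, evaluated on a learned lift $q(y)\in\mathbb R^l$. By Theorem 4.1 and Propositions 4.1 and 4.2 of [1], neither normalization nor coupling harms universality if $q$ is injective. Those results concern exact integrals, whereas the implementation uses finitely many nodes. We study how far the guarantee can be made quantitative for a fixed set of nodes.

Existing lower bounds for operator learning measure other difficulties. Lanthaler *et al.* [2] and Seidman *et al.* [3] bound the error of linear decoders by the spectral decay of the outputs, and Lanthaler and Stuart [4] bound the cost of depending on the input. Neither difficulty arises for a linear operator of fixed rank. The softmax bottleneck of Yang *et al.* [5] concerns the rank of the scores for a fixed number of features.

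Topological arguments have been used to decide whether narrow networks or autoencoders are universal at all [6, 7, 8]. In the regimes that we study the model is universal, and topology governs its size.

Our contributions, for a fixed quadrature rule and targets of rank $r$, are the following.

- **Injectivity gives no uniform rate:** For $l=d<r$ the model is universal, but its worst-case error is at least $1/8$ for every number of features.
- **A sharp exponential law:** For $d=1$, $l=2$, $r\ge3$ and bounded values, the best worst-case error with $n$ features has order $(\log n)^{-1/(r-1)}$. The lower bound holds for arbitrary lifts, scores and input encoders.
- **Twice the query dimension suffices:** The number of features is uniformly bounded for $l=2d$, one below the general embedding dimension $2d+1$. The bound is polynomial in $1/\epsilon$ for $d\ge3$.

Section 2 formulates the problem and Section 3 states the results. Section 4 relates the proofs to earlier work, and Section 5 discusses limitations. Proofs are in the appendices.

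## 2 Problem Formulation

Let $\mathcal Y=[0,1]^d$. Unmarked norms and distances in $\mathbb R^r$ are maximum norms, and norms of functions are supremum norms. Fix distinct nodes $z_1,\dots,z_Q\in\mathcal Y$ and weights $w_j>0$, with $Q>l$.

A model consists of a continuous lift $q:\mathcal Y\to\mathbb R^l$, a continuous score $g:\mathcal Y\to\mathbb R^n$, a kernel $k(x,x')=\gamma e^{-\beta|x-x'|_2^2}$ with $\beta,\gamma>0$, and value functionals $v_i$. With $x_j=q(z_j)$ and $D(x)=\sum_jw_jk(x,x_j)$, it computes

$$
\mathcal F(u)(y)=\sum_{i=1}^n\sigma\big(\tilde g(q(y))\big)_i\,v_i(u),\qquad 
\tilde g(x)=\sum_{j=1}^Q\frac{w_j\,k(x,x_j)}{\sqrt{D(x)D(x_j)}}\,g(z_j),
$$

where $\sigma$ is the softmax function. This is the quadrature version of the model in [1, Section 5.1].

A *rank-$r$ target* is an operator $\mathcal G(u)(y)=\langle a(u),h(y)\rangle$ on a compact set of input functions, where $a$ is continuous, $\|a(u)\|_1\le1$, and $h:\mathcal Y\to[0,1]^r$ is continuous. The weights $h_1/r,\dots,h_r/r$ and $1-\sum_jh_j/r$ represent it exactly, with values bounded by $r$. With exact integrals and an injective lift, the results of [1] therefore give every accuracy using $r+1$ features.

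**Problem 1.** *Fix $V\ge1$. Find the least $N(\epsilon)\in\mathbb N\cup\{\infty\}$ such that every rank-$r$ target is within $\epsilon$, uniformly in $u$ and $y$, of a model with at most $N(\epsilon)$ features and $|v_i|\le V$.*

All parts of the model may depend on the target. For vectors $\mathbf v_i\in\mathbb R^r$, call

$$
F(x)=\sum_{i=1}^n\sigma(\tilde g(x))_i\,\mathbf v_i
$$

the *decoder*. Problem 1 amounts to approximating every $h$ by some $F\circ q$. Indeed, given such an approximation, we take $v_i(u)=\langle a(u),\mathbf v_i\rangle$. Conversely, take a target with inputs $u_1,\dots,u_r$ that $a$ sends to the coordinate vectors, and put $\mathbf v_i=(v_i(u_j))_{j\le r}$. That target may be chosen linear.

## 3 Theoretical Guarantees and Lower Bounds

Constants may depend on $d,r,l,Q,V$. All upper bounds use the following fact.

**Proposition 3.1 (Coupling Realizes Piecewise Linear Decoders).** *Let $W\subset\mathbb R^l$ be a union of $M$ simplices, and let $f:W\to[0,1]^r$ be affine on each. For every continuous $\psi:\mathcal Y\to W$ and every $\eta>0$, there is a model with $n\le(CM)^l$ and $\mathbf v_i\in[0,1]^r$ such that $\|F\circ q-f\circ\psi\|<\eta$.*

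*Proof.* See Appendix A. ∎

If $l\ge r$, taking $W=[0,1]^r$ shows that $N(\epsilon)$ is bounded. If $l\ge d$, taking $W=\mathcal Y$ and a piecewise linear interpolant of $h$ shows that each target can be approximated. If $l<\min(d,r)$, the Borsuk–Ulam theorem forces error at least $1/2$ for $h(y)=(y_1,\dots,y_{l+1},0,\dots,0)$. The interesting range is thus $d\le l<r$.

**Theorem 3.1 (Minimal Lifts Give No Uniform Rate).** *Let $l=d<r$. For every $n$ and $Q$ there is a rank-$r$ target on which every model with at most $n$ features has error greater than $1/8$, even if the values are unbounded.*

*Proof.* See Appendix B. ∎

For queries in an interval, one more dimension gives a uniform bound, and we determine its growth.

**Theorem 3.2 (Planar Lifts Have Exponential Cost).** *Let $d=1$, $l=2$ and $r\ge3$. For fixed $Q$ and $V$ there are $c,C>0$ such that, for all small $\epsilon$,*

$$
\exp\big(c\,\epsilon^{-(r-1)}\big)\le N(\epsilon)\le\exp\big(C\,\epsilon^{-(r-1)}\big).
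$$

*Proof.* See Appendix D. ∎

The lower bound comes from a statement about arbitrary maps on the plane.

**Proposition 3.2 (A Path That No Small Planar Decoder Follows).** *Let $r\ge3$. There is $c>0$ such that for all small $\epsilon$ some path $h:[0,1]\to[0,1]^r$ has the following property. Let $W\subset\mathbb R^2$ be a union of at most $\exp(c\,\epsilon^{-(r-1)})$ closed path-connected sets, and let $F:W\to\mathbb R^r$ oscillate by at most $\epsilon$ on each. Then $\|F\circ q-h\|>\epsilon$ for every continuous $q:[0,1]\to W$.*

*Proof.* See Appendix C. ∎

One might expect the exponential cost to persist at $l=2d$ for every $d$, because general $d$-dimensional complexes do not embed in $\mathbb R^{2d}$. It does not.

**Theorem 3.3 (Twice the Query Dimension Suffices).** *If $l\ge2d$, then $N(\epsilon)<\infty$ for every $\epsilon>0$. If $l\ge2d+1$, or if $l=2d$ and $d\ge3$, then $N(\epsilon)\le\epsilon^{-C}$ for all small $\epsilon$.*

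*Proof.* See Appendix E. ∎

## 4 Connections to Existing Methods

### 4.1 Planar Automata

The upper bound in Theorem 3.2 adapts the conversion of automata to regular expressions. Book and Chandra [9] showed that every regular language has a planar nondeterministic automaton, and Ellul *et al.* [10] used separators to shorten regular expressions.

The closest lower bounds that we know are those of Ehrenfeucht and Zeiger [11] and Gruber and Holzer [12]. They are exponential, but they concern regular expressions, whose graphs are built from series, parallel and loop operations. Proposition 3.2 applies to every planar graph, and to approximate following of paths. Its proof combines a coupling argument with the separator theorem for string graphs, conjectured by Fox and Pach and proved by Lee [13].

### 4.2 Embedding Theorems

The case $l\ge2d+1$ of Theorem 3.3 is the classical general position argument. The case $l=2d$ borrows the idea, familiar from embeddings of manifolds with boundary, of moving double points off the boundary. The difference is that one finite complex must serve all maps of the cube. Proposition 3.1 uses a form of the toric degeneration of García-Puente, Sottile and Zhu [14].

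## 5 Discussion

For queries in an interval and $r\ge4$, the lifting dimensions $1$, $2$ and $3$ are all universal. They give, respectively, no uniform rate, a logarithmic rate, and at least an algebraic rate. A universality theorem cannot distinguish these cases.

The results are worst-case statements for a fixed quadrature rule. The hard basis functions are highly oscillatory. Under a fixed Hölder bound on $h$, Proposition 3.1 gives an algebraic rate already at $l=d$. The upper bounds count features and do not bound the size of the lift or the scores, and we do not claim that their lifts are injective.

We have not decided whether $N(\epsilon)$ is finite for $d<l<\min(2d,r)$, nor determined its growth for $d=2$ and $l=4$.

## A Proof of Proposition 3.1

Take a box containing $W$ in its interior. Cut it by $O(M)$ hyperplanes $\{L_j=0\}$ so that each given simplex is a union of faces of the subdivision. Let $\xi_1,\dots,\xi_n$ be the vertices of the subdivision, so $n\le(CM)^l$. Put $\mathbf v_i=f(\xi_i)$ if $\xi_i\in W$, and $\mathbf v_i=0$ otherwise. Let $L=\sum_j|L_j|$ and

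$$
p_i(\theta)\propto\exp\big(\langle\xi_i,\theta\rangle-\lambda L(\xi_i)\big).
$$

The mean map $\theta\mapsto\sum_ip_i(\theta)\xi_i$ of this exponential family is a diffeomorphism onto the open box. Let $\theta(x)$ be its inverse. Among distributions with mean $x$, the distribution $p(\theta(x))$ minimizes $\sum_ip_iL(\xi_i)+\lambda^{-1}\sum_ip_i\log p_i$. Comparison with a distribution on the vertices of a face containing $x$ gives

$$
\sum_ip_i(\theta(x))L(\xi_i)\le L(x)+\lambda^{-1}\log n.
$$

Consider any limit point $(x,p)$ as $\lambda\to\infty$, with $x\in W$. It has equality in Jensen's inequality for every $|L_j|$. Hence $p$ is supported in one closed cell, and therefore in the smallest face containing $x$. So $\sum_ip_i\mathbf v_i=f(x)$. By compactness, $\sum_ip_i(\theta(x))\mathbf v_i\to f(x)$ uniformly on $W$.

Fix a large $\lambda$. Let $q$ be a small perturbation of $\theta\circ\psi$ for which $x_1,\dots,x_{l+1}$ are affinely independent. By choosing the values $g(z_j)$, we can make each coordinate of $\tilde g$ any element of

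$$
\frac{k(x,x_1)}{\sqrt{D(x)}}\;\operatorname{span}\Big\{1,\ \frac{e^{2\beta\langle x,x_j-x_1\rangle}-1}{2\beta}:2\le j\le l+1\Big\}.
$$

As $\beta\to0$, the prefactor tends to a positive constant and the spanning functions tend to a basis of the affine functions, uniformly on $q(\mathcal Y)$. So $\tilde g$ approximates the affine scores that define $p$. ∎

## B Proof of Theorem 3.1

The real exponential field is o-minimal [15]. We use the following consequence [16].

**Fact B.1.** *In a family of subsets of $\mathbb R^l$ defined by one first-order formula in $+,\times,<,\exp$ with real parameters, the number of connected components is uniformly bounded. Each component is path-connected.*

Let $A=(\frac14,\frac12)$ and $B=(\frac34,\frac12)$. Let the path $\zeta$ start at $(\frac12,\frac12)$, run $t$ times around the circle of radius $\frac14$ about $A$, and then $t$ times around the circle of radius $\frac14$ about $B$. Put

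$$
h(y)=(\zeta(y_1),y_2,\dots,y_d,0,\dots,0).
$$

Suppose $\|F\circ q-h\|\le1/8$. Keeping $F$ fixed, replace $q$ by a smooth map with error below $1/7$. Let $F'$ denote the first two coordinates of $F$, and $F''$ the next $d-1$.

By Sard's theorem, choose $c$ near the center of $[0,1]^{d-1}$ that is a regular value of $F''$, of $F''\circ q$, and of the restrictions of $F''\circ q$ to the faces $y_1=0$ and $y_1=1$. The compact one-manifold $\{F''\circ q=c\}$ misses all other faces of $\mathcal Y$. By degree modulo 2, it has an odd number of points on the face $y_1=0$. It therefore contains an arc $\alpha$ from $y_1=0$ to $y_1=1$. For $d=1$, take $\alpha=\mathcal Y$.

Since $\sqrt2/7<1/4$, the path $q\circ\alpha$ lies in one component $E$ of the one-manifold $\{F''=c,\ F'\notin\{A,B\}\}$. This component is a line or a circle. On its universal cover, let $\Theta\in\mathbb R^2$ be continuous determinations of the angles of $F'-A$ and $F'-B$, measured in full turns.

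These angles lie in $\frac12\mathbb Z$ exactly where $F'_2=\frac12$. By Fact B.1, that subset of $E$ has at most $M$ components, where $M$ does not depend on $t$ or the model parameters. Along a simple arc of $E$, or one circuit of $E$, each angle therefore takes at most $M+1$ values in $\frac12\mathbb Z$, and varies by at most $M+2$. Each full circuit adds the same vector to $\Theta$. Hence the range of $\Theta$ lies within $M+2$ of a straight line.

Along $q\circ\alpha$, however, $\Theta$ is within $1/4$ of the corresponding angles of $\zeta(y_1)$, up to a constant. After a translation, those angles pass through $(0,0)$, $(t,0)$ and $(t,t)$. For large $t$ this is a contradiction. ∎

## C Proof of Proposition 3.2

The intersection graph of finitely many path-connected subsets of the plane is a *string graph*. We allow empty sets, which are isolated vertices. We use two published facts.

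- **(S1)** The graph obtained by subdividing each edge of $K_5$ once is not a string graph [17].
- **(S2)** There is an absolute constant $C_0$ with the following property. A string graph with $T$ vertices and $E$ edges has a set of at most $C_0\sqrt E$ vertices whose removal leaves components of size at most $2T/3$ [13].

Let $\mu_p$ be the law of a random subset of a finite set that contains each element independently with probability $p$.

### C.1 An intersection lemma

**Lemma C.1.** *For every $\delta\in(0,1)$ there is a rational $p\in(0,1)$ with the following property. Let $S\sim\mu_p$, on any finite set, and let $\xi$ be an independent random seed. Let $Z(S,\xi)$ take finitely many values, each an empty or path-connected subset of the plane. Suppose that $Z(S,\xi)\cap Z(S',\xi')=\emptyset$ whenever $S\cap S'=\emptyset$. Then two independent copies of $Z$ intersect with probability at most $\delta$.*

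*Proof.* Put $s=\lceil8/\delta\rceil$ and $\delta'=\delta/(4s^5)$. Choose $t$ with $s^2(1-\delta')^t<\delta/4$, and put $p'=1-(1-p)^t$.

We construct sets $S_a$ for $a\in[s]$, and sets $S_{e,1},\dots,S_{e,t}$ for each pair $e\subset[s]$. Independently for each element of the ground set, draw $(a,e)$, where either entry may be blank ($*$), with

$$
\Pr(a,e)=pp'\quad(a\in e),\qquad \Pr(*,e)=(1-2p)p',\qquad \Pr(a,*)=p\big(1-(s-1)p'\big).
$$

The remaining mass goes to $(*,*)$. This is a probability distribution when $p$ is small. If $a\ne*$, put the element in $S_a$. If $e\neq*$, put it in the sets $S_{e,j}$ selected by $t$ independent $p$-coins, conditioned on at least one success. Then:

1. Every set has law $\mu_p$, and the sets $S_a$ are pairwise disjoint.
2. The set $S_{e,j}$ is disjoint from $S_a$ for $a\notin e$, and from $S_{e',j'}$ for $e'\ne e$.
3. For $e=\{a,b\}$, the sets $S_{e,1},\dots,S_{e,t}$ are independent, and jointly independent of $(S_a,S_b)$.

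Using independent seeds, form the corresponding sets $Z_a$ and $Z_{e,j}$.

Suppose the conclusion fails. A further independent copy $Z$ then meets more than $\delta s$ of the sets $Z_a$ on average. So it meets at least five of them with probability at least $\delta-4/s\ge\delta/2$. With probability at least $\delta/4$ over $(Z_a)$, the conditional probability of this event is at least $\delta/4$. In that case some five of the $Z_a$ are simultaneously met by $Z$ with conditional probability at least $\delta'$.

Call $e=\{a,b\}$ *good* if an independent copy meets both $Z_a$ and $Z_b$ with probability at least $\delta'$. By property 3, the probability that some good pair $e$ has no $Z_{e,j}$ meeting both of its sets is at most $s^2(1-\delta')^t<\delta/4$.

Thus some outcome has five sets $Z_a$ together with a connecting set $Z_{e,j}$ for each of their ten pairs. By properties 1 and 2 there are no other intersections among these fifteen sets. This contradicts (S1). ∎

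Fix $\delta$ with $C_0\sqrt\delta\le1/12$, and the corresponding $p$.

### C.2 Reduction to marked families

A *marked family* is a finite family of nonempty path-connected planar sets $P$, called pieces. Each has a mark $c(P)\in\epsilon\mathbb Z^r\cap[-1,2]^r$, and intersecting pieces have marks within $4\epsilon$.

The family *follows* a path $h$ if there are times $0=t_0\le\dots\le t_k=1$ and pieces $P_1,\dots,P_k$ such that consecutive pieces intersect and $\|h-c(P_i)\|\le4\epsilon$ on $[t_{i-1},t_i]$. A family that follows a path also follows its subpaths.

Suppose $\|F\circ q-h\|\le\epsilon$ in the setting of the proposition. Keep the given sets that meet the image of $q$, and mark each so that $\|F-c(P)\|\le2\epsilon$ on $P$. This marked family follows $h$. To see this, cut $[0,1]$ into intervals $J$ on which $h$ oscillates by at most $\epsilon$. The pieces meeting $q(J)$ have marks within $4\epsilon$ of every point of $h(J)$. Their intersection graph is connected, since they are finitely many closed sets covering a connected set. Chains in these graphs can be concatenated.

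We prove below that **a marked family of size $M$ that follows every path in the cube has $\log M\ge c'\epsilon^{-(r-1)}$.** This implies the proposition with $c=c'/2$. Indeed, following depends only on the intersection graph and the marks, and there are finitely many such structures of bounded size. Choose a failing path for each smaller structure and concatenate them.

### C.3 A random network of wires

Fix an integer $b$ with $2^r(1-p)^{b/2}\le e^{-1}$. Choose generic offsets $o_{i,j}\in(0,\frac14)^r$ for $i\in[r]$ and $j\in[b]$.

Replace each line segment of the grid $[m]^r$ that runs across the grid in direction $i$ by its $b$ translates by $o_{i,j}$. Call these *wires*. At each grid point $x$, the $rb$ wires have *ports* $x+o_{i,j}$. Join every two ports at $x$ by a straight *link*. For a set $S$ of wires, let $U(S)$ be the union of its wires and of the links between them.

Since $r\ge3$ and the offsets are generic, two wires or links that involve no common wire are disjoint. By periodicity, their distance is at least some $\rho>0$ independent of $m$. Scale the picture by $1/(m+1)$ into the unit cube, and take $m=\lfloor\rho/(13\epsilon)\rfloor-1$. Then

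$$
S\cap S'=\emptyset\quad\Longrightarrow\quad\operatorname{dist}\big(U(S),U(S')\big)>12\epsilon.\tag{1}
$$

Call a component of $U(S)$ *large* if it contains ports at more than half of the grid points. There is at most one, because ports at the same grid point are linked. We claim that

$$
\mu_p\{S:U(S)\text{ has no large component}\}\le e^{-m^{r-1}}.\tag{2}
$$

Call a grid line *dead* if none of its wires is in $S$. Join two independent uniform grid points by changing their coordinates in order. The $i$-th line used is uniform among the $m^{r-1}$ lines in direction $i$. If fewer than $m^{r-1}/2$ lines are dead, this route avoids them with probability above $1/2$, so there is a large component. The probability that at least $m^{r-1}/2$ lines are dead is at most $2^{rm^{r-1}}(1-p)^{bm^{r-1}/2}$. This proves (2).

### C.4 Halving the family

For a marked family $\mathcal R$, let $\mathcal A(\mathcal R)$ consist of those $S$ for which either $U(S)$ has no large component, or $\mathcal R$ follows every path in the large component. This collection is nonempty and closed under taking subsets.

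**Lemma C.2.** *Every marked family $\mathcal R$ has a subfamily $\mathcal R'$ with $|\mathcal R'|\le|\mathcal R|/2$ and $\mu_p(\mathcal A(\mathcal R'))\ge\mu_p(\mathcal A(\mathcal R))/6$.*

*Proof.* Let $S\in\mathcal A(\mathcal R)$ have a large component. Consider the intersection graph of the pieces whose marks are within $4\epsilon$ of $U(S)$. Every path in the large component is followed within one component of this graph.

In fact a single component $\mathcal C(S)$ of the graph follows all these paths. Otherwise we could choose a failing path for each component of the graph, and join these into one path in the large component that none of them follows.

Let $Z(S)$ be the union of the pieces in $\mathcal C(S)$, which is path-connected. If there is no large component, let $\mathcal C(S)$ and $Z(S)$ be empty. By (1), disjoint sets $S,S'$ have disjoint $Z(S),Z(S')$.

Let $\nu=\mu_p(\,\cdot\mid\mathcal A(\mathcal R))$. By Harris's inequality, $\nu$ is stochastically dominated by $\mu_p$. By Strassen's theorem, a sample of $\nu$ can be produced as a subset of a sample of $\mu_p$, using an independent seed. Lemma C.1 thus shows that $Z(S)$ and $Z(S')$ intersect with probability at most $\delta$ for independent $S,S'\sim\nu$.

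Since $p$ is rational, $\nu$ is uniform on a list $S_1,\dots,S_T$ with repetitions. The string graph of $Z(S_1),\dots,Z(S_T)$ has at most $\delta T^2$ edges. By (S2), deleting at most $T/12$ vertices leaves components of size at most $2T/3$. These can be grouped into two sides, each with at least $T/6$ vertices.

Let $\mathcal R_1$ and $\mathcal R_2$ be the unions of the families $\mathcal C(S_j)$ over the two sides. No edge joins the sides, so $\mathcal R_1$ and $\mathcal R_2$ have no piece in common. Every $S_j$ on side $i$ belongs to $\mathcal A(\mathcal R_i)$. Take $\mathcal R'$ to be the smaller family. ∎

If a family of size $M$ follows every path, then $\mu_p(\mathcal A(\mathcal R))=1$. After $\lfloor\log_2M\rfloor+1$ applications of Lemma C.2 the family is empty. By (2),

$$
6^{-1-\log_2M}\le\mu_p(\mathcal A(\emptyset))\le e^{-m^{r-1}}.
$$

Hence $\log M\ge c'\epsilon^{-(r-1)}$ for small $\epsilon$. ∎

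## D Proof of Theorem 3.2

### D.1 Lower bound

The scores $\tilde g_i(x)$ are linear functions $L_i$ of the bounded map

$$
\Psi(x)=\big(k(x,x_j)/\sqrt{D(x)}\big)_{j\le Q}\in\mathbb R^Q.
$$

Put $J=\lceil2nV/\epsilon\rceil$. Cut a box containing the range of $\Psi$ by the hyperplanes $L_i-L_{i'}=\log(j/J)$, for $L_i\ne L_{i'}$ and $j\in[J]$.

On each closed cell one score $L_{i'}$ is maximal, and each $e^{L_i-L_{i'}}$ stays in an interval of length $1/J$. The softmax vector therefore varies by at most $2n/J$ in $\ell^1$, and the output by at most $\epsilon$.

The barycentric subdivision has at most $(nV/\epsilon)^C$ simplices. By Fact B.1, the preimage of each under $\Psi$ has boundedly many components, all closed and path-connected. If the model approximates the path of Proposition 3.2 within $\epsilon$, it follows that

$$
C(nV/\epsilon)^C\ge\exp\big(c\,\epsilon^{-(r-1)}\big).
$$

This gives the lower bound.

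### D.2 Upper bound

Let $H$ be the graph on $\{0,\frac1m,\dots,1\}^r$ that joins points at distance $1/m$. Any path in the cube is within $O(1/m)$ of a suitably parametrized walk in $H$.

**Lemma D.1.** *Let $r\ge2$. For each vertex $v$ of $H$ there is a planar graph $\Gamma_v$ with at most $\exp(Cm^{r-1})$ edges, a root $\gamma_v$, and a homomorphism $\pi:\Gamma_v\to H$, such that every walk from $v$ is the image of a walk from $\gamma_v$.*

*Proof.* For a vertex set $U$ and vertices $a,b$, we build a planar graph $\Gamma(U;a,b)$ over $H$ with two terminals on its outer face. It lifts, from terminal to terminal, every nontrivial walk from $a$ to $b$ whose interior vertices lie in $U$. Let $s(U)$ bound its number of edges for all $a,b$. We have $s(\emptyset)=1$.

If $U$ splits into parts with no edges between them, place their graphs in parallel. The bounds add.

For $x\in U$, put $U'=U\setminus\{x\}$. Place $\Gamma(U';a,b)$ in parallel with the series composition of $\Gamma(U';a,x)$ and $\Gamma(U';x,b)$. At the middle vertex, attach $\Gamma(U';x,x)$ with its terminals identified. Splitting a walk at its interior visits to $x$ shows that this graph works, so $s(U)\le4s(U')$.

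Removing the $r$ middle hyperplanes from a box with at most $t$ vertices per side leaves at most $2^r$ nonadjacent boxes with at most $t/2$ vertices per side. The corresponding bounds satisfy $s_t\le4^{rt^{r-1}}2^rs_{t/2}$, so $s_{m+1}\le\exp(Cm^{r-1})$.

Every walk from $v$ extends to a closed walk. We may therefore take $U$ to be all vertices and $a=b=v$. ∎

Merge parallel edges and draw $\Gamma_v$ with straight edges, by Fáry's theorem. Apply Proposition 3.1 with $f=\pi$ extended linearly and $m$ of order $1/\epsilon$. ∎

## E Proof of Theorem 3.3

We may assume $l<r$. The case $d=1$, $l=2$ is Theorem 3.2. In each remaining case we construct a space $W$ and a map $f:W\to[0,1]^r$ such that every $h$ is within $O(1/m)$ of some $f\circ\psi$. We then take $m$ of order $1/\epsilon$.

### E.1 The case $l\ge2d+1$

Let $K$ be the standard triangulation of the grid of mesh $1/m$ in $[0,1]^r$, with skeleta $K^{(j)}$. Divide $\mathcal Y$ into cubes on which $h$ oscillates by less than $1/m$. Send each vertex $y$ of this subdivision to a grid point nearest to $h(y)$.

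For each face of the subdivision, let $\Lambda$ be the smallest grid box containing the images of its vertices. It has sides at most $1/m$. These boxes are convex subcomplexes, and they respect inclusion of faces. So the vertex map extends, one skeleton at a time, to a map $h_0$ that sends each $j$-face into its $\Lambda^{(j)}$. It satisfies $\|h_0-h\|\le3/m$.

The complex $K^{(d)}$ has $O(m^r)$ simplices and embeds linearly in $\mathbb R^{2d+1}$. Proposition 3.1 finishes this case.

### E.2 The case $l=2d$ with $d\ge3$

**The complex.** Put the vertices of $K$ in general position in $\mathbb R^{2d}$. The linear extension embeds $K^{(d)}$, apart from finitely many double points interior to $d$-simplices. From each $d$-simplex $\tau$, remove the interior of a slightly smaller concentric copy $\tau'$ that contains its double points in its interior. What remains is embedded.

Let $G=K^{(1)}$. For each $\tau$, choose a vertex $v_\tau$ of $\tau$ and the corresponding vertex $x_\tau$ of $\tau'$, and attach two pieces.

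- Embed $G$ linearly in the $d$-dimensional normal space of $\tau$, with $v_\tau$ at the origin. This is possible since $d\ge3$. Attach the product $\partial\tau'\times G$. If these copies of $G$ are small, the products are pairwise disjoint and meet the rest only in $\partial\tau'$.
- Attach a cylinder $G\times[0,1]$ from $G\subset K$ to $\{x_\tau\}\times G$, with $\{v_\tau\}\times[0,1]$ identified with the segment $[v_\tau,x_\tau]$.

The cylinders are two-dimensional and $2+d<2d$. After a bounded subdivision, placing their new vertices in general position therefore gives an embedded complex $W$ with $O(m^{2r})$ simplices.

Let $f$ be the identity on $K^{(d-1)}$ and the projection to $G$ on the attached pieces. On the collar between $\partial\tau$ and $\partial\tau'$, extend it piecewise linearly into $\tau$.

For $v\in G$, define a *bubble* $\beta_\tau(v)$. This is the $(d-1)$-sphere based at $v$ that runs along $\{v\}\times[0,1]$ and wraps once around $\partial\tau'\times\{v\}$. It depends continuously on $v$, and $f\equiv v$ on it. At $v=v_\tau$ it is homotopic to $\partial\tau$ within the collar.

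**Lifting a map.** View the subdivision of $\mathcal Y$ as columns $C\times[0,T]$, where $C$ is a $(d-1)$-cube and the last coordinate has been rescaled to have integer steps. Put $\psi=h_0$ on the sides and bottom of every column. We fill each column upward.

Let $v(t)\in G$ be the image under $h_0$ of one vertical corner edge of the column. At each integer height $t$, the map $\psi$ will be $h_0$ with a finite signed sum of bubbles based at $v(t)$ inserted in the interior of $C$.

Suppose height $t$ has been defined, and let $\Lambda$ be the box of the cell $C\times[t,t+1]$. On the top face, first insert the same bubbles, moved along $v$ to $v(t+1)$. In $\pi_{d-1}(f^{-1}(\Lambda),v(t+1))$ the top and bottom bubbles cancel. So the boundary of the cell has the same class as under $h_0$.

That class comes from $\Lambda^{(d-1)}$, which is $(d-2)$-connected and hence simply connected. By the Hurewicz theorem, the class is a signed sum of boundaries of $d$-simplices $\tau\subset\Lambda$. Each $\partial\tau$ is represented by $\beta_\tau(v_\tau)$, and hence, after moving along $\Lambda^{(1)}$, by $\beta_\tau(v(t+1))$. Insert additional bubbles on the top face to cancel this sum. The map then extends over the cell within $f^{-1}(\Lambda)$.

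There is no constraint at the top of the column, so this defines $\psi$ everywhere, with $\|f\circ\psi-h\|\le3/m$. Proposition 3.1 gives a polynomial bound.

### E.3 The case $l=4$ with $d=2$

General position no longer embeds the cylinders, so we use the planar graphs of Lemma D.1.

**The complex.** Let $X$ be the graph consisting of $H$, disjoint copies of all $\Gamma_v$, and an edge from each vertex $\gamma$ of each $\Gamma_v$ to $\pi(\gamma)$.

For each vertex $v$ of $H$, let $\Phi_v$ be a bouquet with one circle $\phi_\omega$ for each closed walk $\omega$ in $X$ of length at most four based at $v$. Attach $\Gamma_v\times\Phi_v$ to $X$ along the copy of $\Gamma_v$ at the base point. Let $\lambda_\omega$ be the loop that goes from $\gamma_v$ to $v$, follows $\omega$, and returns. Attach a disc $D_\omega$ that makes $\{\gamma_v\}\times\phi_\omega$ homotopic to $\lambda_\omega$.

Call the result $W$. Let $f$ be linear on the edges of $X$, equal to the identity on the vertices of $H$, equal to $\pi$ on $\Gamma_v\times\Phi_v$, and within $2/m$ of $v$ on $D_\omega$.

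**Lifting a map.** Round the vertices of a fine square grid as in E.1, and send its edges to edges or vertices of $H$. Each column is a ladder. Let its left rail be $v_0,\dots,v_T$, and let $e_t$ be its rungs, oriented from the left.

A *bubble at height $t$* is a loop that goes from $v_t$ to a vertex $\gamma$ over $v_t$, traverses a circle $\{\gamma\}\times\phi$ in either direction, and returns. We require that the rest of the left rail, with pauses deleted, lift from $\gamma$. Two relations hold through homotopies on which $f$ stays within $O(1/m)$ of $v_t$.

1. Every closed walk of length at most four at $v_{t+1}$ is homotopic, through its disc, to a bubble at height $t+1$. The lifting requirement holds because that bubble sits at a root.
2. Let $\beta$ be a bubble at $\gamma$, let $e$ be the next rail edge, and let $\gamma'$ be the next vertex of the lift. Then $e^{-1}\beta e\simeq\omega^{-1}\beta'\omega$, where $\beta'$ uses the same circle at $\gamma'$, and $\omega$ is the walk $v_{t+1},\gamma',\gamma,v_t,v_{t+1}$. If the rail pauses, $\beta$ is simply kept.

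Replace each rung by $b_te_t$, where $b_t$ is a product of bubbles and $b_0$ is trivial. With $e'$ the right rail edge, the next square can be filled if

$$
b_{t+1}\simeq(e^{-1}b_te)\,(e^{-1}e_te'e_{t+1}^{-1}).
$$

By the two relations, the right side is homotopic to a product of bubbles at height $t+1$. This defines $\psi$ with $\|f\circ\psi-h\|=O(1/m)$.

**Placing the complex in $\mathbb R^4$.** We construct a continuous map $\iota:W\to\mathbb R^3\times\mathbb R$ on whose fibers $f$ oscillates by $O(1/m)$.

Draw $\Gamma_v$ in coordinates $(a,b)\in[-1,1]\times[0,1]$, with the root at $(0,0)$ and $b>0$ elsewhere. Give each $v$ its own box in $\mathbb R^3$, with coordinates $(a,z)\in\mathbb R\times\mathbb C$. Embed $X$ in $\mathbb R^3$ so that $\Gamma_v$ lies in its box by $(a,b)\mapsto(a,-b)$.

Approximate each $\lambda_\omega$ closely by a smooth arc $c_\omega:[0,1]\to\mathbb R^3$ with both ends at the root. Arrange that the ends are rays in the plane $a=0$, all in distinct directions and none along the negative real axis. By general position, the arcs are otherwise embedded and pairwise disjoint, and they avoid $X$ and the segments $\{|a|\le1,\ z=0\}$. Choose a unit normal field $\nu_\omega$ along $c_\omega$ that equals $\partial_a$ near the ends.

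Map $D_\omega$ into $\mathbb R^3$ by the straight homotopy between $\lambda_\omega$ and $c_\omega$. Map $\Gamma_v\times\phi_\omega$ by the following three motions in succession, each with $t\in[0,1]$:

$$
\big(a,\,-(1-t)b;\ tb\big),\qquad \big(c_\omega(t)+s(t)\,a\,\nu_\omega(t);\ s(t)\,b\big),\qquad \big(a,\,-tb;\ (1-t)b\big).
$$

Here $0<s\le1$ is continuous, $s(0)=s(1)=1$, and $s=s_0$ on $[t_0,1-t_0]$. Choose $t_0$ small, and then $s_0$ small.

An image point of positive height determines $v$ and $(a,b)$. In the first and third motions this is immediate from the formulas. Near the ends of the second motion, the coordinate $z$ determines the ray and $t$. The rest of that motion takes place in thin disjoint tubes, which avoid the other motions because those meet $\mathbb R^3$ only in $X$. So $f$ is constant on fibers of positive height.

At height zero there are only $X$ and the discs $D_\omega$. If the approximations are close enough, two such pieces overlap only when their edges or walks share a vertex. Their values of $f$ then differ by $O(1/m)$.

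By compactness and a partition of unity, there is a continuous $\bar f:\mathbb R^4\to[0,1]^r$ with $\|\bar f\circ\iota-f\|=O(1/m)$. Approximate $\bar f$ piecewise linearly on a box containing $\iota(W)$. This approximation does not depend on $h$, so Proposition 3.1 gives $N(\epsilon)<\infty$. ∎
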